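# Uniform Minimax Rates and a Valid Deep Bootstrap for Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Jiao, Kang and Shi (2026) showed that a conditional diffusion model learns a $\beta$-Hölder conditional density at the rate $n^{-\beta/(2\beta+d)}\log^{19/2}n$ in average total variation, where $d$ is the joint dimension of covariate and response. For the same density class, we construct a conditional diffusion model whose generated density attains the exact minimax rates pointwise and in supremum norm. The bounds hold up to the boundary and include the discretization error. The total variation bound holds without logarithms for every covariate law. For scalar responses, we also find the first-order error: the mean of the generated law is, uniformly in the covariate, an explicit linear statistic plus a negligible remainder. This proves that the deep bootstrap is consistent at the stochastic scale, which had been assumed, and yields valid confidence intervals and simultaneous bands. The score is a ReLU network with fixed hidden layers and an output layer trained by denoising score matching.

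**KEY WORDS:** Conditional diffusion model, Supremum norm, Minimax rate, Linear representation, Bootstrap.

## 1 Introduction

A regression estimate is most useful when it comes with a reliable confidence interval. The bootstrap supplies one by repeating the estimation on synthetic data. Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. in $[-1,1]^{d_X}\times[-1,1]^{d_Y}$, with conditional density $p_0(y|x)$ and regression function $f_0(x)=\mathbb E(Y|X=x)$. Put $d=d_X+d_Y$. The deep bootstrap of Chang et al. (2026) fits a conditional diffusion model $\hat p$, estimates $f_0$ by its mean, and refits the model on responses drawn from $\hat p$.

Their main result, Theorem 3.6, is
$$
\mathbb E\,\mathbb E_x\,\mathrm{TV}\big(\hat p(\cdot|x),p_0(\cdot|x)\big)\lesssim n^{-\beta/(2\beta+d)}\log^{19/2}n. \tag{1.1}
$$
An averaged bound says little about a prescribed $x$, and it does not describe the distribution of the error. Their bootstrap theory therefore takes two properties as hypotheses: the learned density lies in a fixed Hölder class (Theorem 3.7), and the normalized bootstrap law is consistent (Assumption 3.3). We strengthen (1.1) to pointwise, uniform and distributional statements, after which neither hypothesis is needed.

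### 1.1 Contributions

- **Exact rates.** If the covariate density is bounded above and below, the generated density has pointwise error $n^{-\beta/(2\beta+d)}$. With a slightly larger bandwidth, it has uniform error $(\log n/n)^{\beta/(2\beta+d)}$. Both rates are minimax optimal. For an arbitrary covariate law, (1.1) holds without its logarithm. The sampler needs $O(n^{\beta/(2\beta+d)}\log^2n)$ steps, compared with the $\exp\{O(\log^8n)\}$ steps prescribed for (1.1).
- **A linear representation.** For $d_Y=1$, the generated mean agrees uniformly, to first order, with a local polynomial estimator. One fitted model thus attains both the density rate and the faster regression rate $n^{-\beta/(2\beta+d_X)}$.
- **Bootstrap validity.** For $d_Y=1$, as in Chang et al., we bound the coverage errors of deep bootstrap intervals and simultaneous bands, uniformly over the density class.

These results concern a modified model. We keep Gaussian noising, the denoising loss and the frozen-drift sampler. We pad the responses to a torus, fix the hidden layers, and train the output weights locally. We make no claim about arbitrary empirical risk minimizers over the sparse network class of Chang et al., whose training loss evaluates the score only at the observed covariates.

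### 1.2 Related Work

**Bootstrap.** Tran et al. (2026), Liang and Ma (2026) and Lin and Han (2026) justify generative resampling for statistics such as isotonic regression, least squares and empirical processes. In the deep bootstrap, the statistic is itself the output of a retrained diffusion model. Jiao et al. (2024) also construct intervals from a conditional diffusion model, building on a total variation analysis. Our linear statistic is the partitioning estimator studied by Cattaneo and Farrell (2013). Once it is identified, we use established tools: undersmoothing (Hall, 1992), coupling of bootstrap and original errors (Neumann and Polzehl, 1998), and Gaussian approximation (Chernozhukov et al., 2017).

**Diffusion Models.** Rates in integrated losses that are optimal up to logarithms were obtained by Oko et al. (2023) and Zhang et al. (2024). Conditional versions are due to Fu et al. (2024), Tang et al. (2025), Chang et al. (2026) and Zhu (2026). Some of these allow unbounded or vanishing targets, which we do not treat. Letting the resolution depend on the noise level follows Oko et al. and Tang et al. The averaged Wasserstein bound of Tang et al. already contains the regression rate up to logarithms.

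The closest results without logarithms are unconditional. Dou et al. (2024) obtain the exact total variation rate with kernel scores, by making the errors summable over noise levels. Miyatake (2026) obtains the exact Kullback–Leibler rate on a torus, using a linear score class and a denoising loss averaged exactly over the noise. We use both ideas. These analyses pass through Girsanov's theorem, which controls integrated losses. We use instead a discrete Duhamel expansion, as in the parametrix method (Konakov et al., 2017; Jourdain and Menozzi, 2024). We know of no earlier minimax supremum-norm rate for a diffusion-generated density, and no earlier proof of deep bootstrap consistency at the stochastic scale.

### 1.3 Preliminary

**Notations.** Let $\mathcal X=[-1,1]^{d_X}$ and $\mathcal Y=[-1,1]^{d_Y}$, with $d_X,d_Y\ge1$. For $\beta>0$, put $L=\lceil\beta\rceil$ and $\gamma=\min(\beta,1/2)$. The $\beta$-Hölder norm is the largest supremum norm of a derivative of order at most $L-1$, plus the largest $(\beta-L+1)$-Hölder seminorm of a derivative of order $L-1$. Unless stated otherwise, polynomials have degree at most $L$ in each variable. We write $\langle f\rangle_B=|B|^{-1}\int_Bf$.

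Throughout, $n$ is sufficiently large. The constants $c,C$, and those in $\lesssim$, depend only on the model constants and on any stated moment order. The symbol $\tilde O$ hides powers of $\log n$. A statement holds *with overwhelming probability* (w.o.p.) if, for every $N$, it fails with probability at most $n^{-N}$ for large $n$, uniformly over the model. Its multiplicative constants may depend on $N$.

Let $\mathbb T=(\mathbb R/4\mathbb Z)^{d_Y}$, identified with $[-2,2)^{d_Y}$. Let $\phi_t$ be the wrapped $N(0,tI)$ density and $H_t$ convolution with $\phi_t$. We use the standard bounds
$$
\|\nabla^j\phi_t\|_1\lesssim t^{-j/2},\qquad
\|\nabla^j\phi_t\|_\infty\lesssim t^{-j/2}(t\wedge1)^{-d_Y/2},\qquad
\|\nabla^j(\phi_t-4^{-d_Y})\|_\infty\lesssim e^{-t}\ \ (t\ge1). \tag{1.2}
$$
Gradients act on $y$.

### 1.4 Outlines

Section 2 defines the model and the bootstrap. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

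## 2 Method

### 2.1 Conditional Diffusion Model

Put $h_0=n^{-1/(2\beta+d)}$ and $b_0=n^{-1/(2\beta+d_X)}$. The tuning parameters are
$$
h\in[h_0,\,h_0\log n],\qquad b\in[b_0/\log n,\,b_0],\qquad \eta\in[n^{-1/2},\,h^\beta/\log n].
$$

**Diffusion Process.** The target jumps at the boundary of $\mathcal Y$. We remove the jump by the reflection of Hestenes (1941). Let $\iota_1,\dots,\iota_L$ solve $\sum_j\iota_j(-j)^l=1$ for $0\le l<L$. Let $\zeta:\mathbb R^{d_Y}\to[0,1]$ be smooth, equal to one on $\mathcal Y$, and supported in $[-1-c_0,1+c_0]^{d_Y}$. The constant $c_0\le1/(2L)$ is fixed in Lemma A.1. We replace a response $y$ by the signed measure
$$
\nu_y=\zeta\cdot\bigotimes_{l=1}^{d_Y}\Big\{\delta_{y_l}+\sum_{j=1}^L\frac{\iota_j}{j}\big(\delta_{1+(1-y_l)/j}+\delta_{-1-(1+y_l)/j}\big)\Big\}+(1-\zeta)\cdot\mathrm{Leb},
$$
restricted to $[-2,2)^{d_Y}$.

Let $q_0(\cdot|x)$ be the density of $\mathbb E(\nu_Y|X=x)$. It is positive, unnormalized, and equal to $p_0(\cdot|x)$ on $\mathcal Y$. The forward process is Brownian motion on $\mathbb T$. Its marginals and scores are $q_t=H_tq_0$ and $s_t(x,y)=\nabla\log q_t(y|x)$.

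**Score Matching.** Let $t_k=n^{-1/\gamma}(1+\eta)^k$ and $\Delta_k=t_k-t_{k-1}$. Let $K\asymp\eta^{-1}\log n$ be the first index with $t_K\ge\log n$. For $1\le k\le K$, let $\ell_k$ be the largest of $h,2h,4h,\dots$ not exceeding $\max\{h,\sqrt{t_k}\wedge1\}$, and put
$$
b_k=\max\{b,\ h(h/\ell_k)^\kappa\},\qquad \kappa=\frac2{2d_X+\beta}.
$$
The covariate resolution $b_k$ becomes finer as the noise grows.

At step $k$, split $\mathcal X$ into $\lceil1/b_k\rceil^{d_X}$ equal cubes and $\mathbb T$ into $\lceil1/h\rceil^{d_Y}$ equal cubes. Enlarge each cube by $n^{-4}$ on every side to obtain *windows* $A\subset\mathcal X$ and $B\subset\mathbb T$. Let $\chi_A,\chi_B$ be partitions of unity supported on the windows, formed by products of trapezoids. Let $\psi_A,\psi_B$ be polynomial bases, orthonormal for the uniform laws on the windows. Write $\Pi_A,\Pi_B$ for the associated projections.

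For $I\subset\{i:X_i\in A\}$, define
$$
\Sigma_I=n^{-2}\mathrm{Id}+\sum_{i\in I}\psi_A(X_i)\psi_A(X_i)^\top,\qquad \lambda_I(x)=\psi_A(x)^\top\Sigma_I^{-1}\psi_A(x).
$$
Start with all indices in the window. Repeatedly delete one whose leverage $\lambda_I(X_i)$ exceeds $\tau_k=\ell_k^{d_Y}\log^{-6}n$, and call the final set $I_A$. This screening matters only for irregular covariate laws.

On $Q=A\times B$, put $s_\theta=\theta^\top(\psi_A\otimes\psi_B)$, with values in $\mathbb R^{d_Y}$. With $Z\sim N(0,I)$, let $\hat\theta_Q$ minimize
$$
\frac1{|B|}\sum_{i\in I_A}\int\mathbb E_Z\Big[\mathbf 1_B(v+\sqrt{t_k}Z)\Big|s_\theta(X_i,v+\sqrt{t_k}Z)+\frac Z{\sqrt{t_k}}\Big|^2\Big]\nu_{Y_i}(dv)+n^{-2}|\theta|^2. \tag{2.1}
$$
Set $\hat\theta_Q=0$ if this quadratic is not strictly convex. Minimizing (2.1) amounts to solving a linear system of bounded size. Write $\hat s_{k,Q}=s_{\hat\theta_Q}$.

The score network is
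$$
\hat s_k=\sum_Q\hat\theta_Q^\top\Phi_Q,
$$
where $\Phi_Q$ is a fixed ReLU network within $e^{-\log^2n}$ of $\chi_A\chi_B\,\psi_A\otimes\psi_B$ in supremum norm. Each $\Phi_Q$ needs $O(\log^2n)$ weights (Appendix F).

**Frozen-drift Discretization.** The following algorithm defines the generated density $\hat p(\cdot|x)$.

> **Algorithm 1.**
> 1. Draw $\tilde y_K$ uniformly on $\mathbb T$.
> 2. For $k=K,\dots,1$, set $\tilde y_{k-1}=\tilde y_k+\Delta_k\hat s_k(x,\tilde y_k)+\sqrt{\Delta_k}Z_k$ modulo $4$, with independent standard Gaussian $Z_k$.
> 3. Return $\tilde y_0$ if it lies in $\mathcal Y$, and restart otherwise. After $n$ failures, return a uniform point of $\mathcal Y$.

### 2.2 Bootstrap via Conditional Diffusion Model

Let $d_Y=1$ and $\hat f(x)=\int y\,\hat p(y|x)\,dy$. The resampling scheme and the interval are those of Chang et al.

> **Algorithm 2.**
> 1. Draw $Y_i^*\sim\hat p(\cdot|X_i)$ independently, refit the model on $(X_i,Y_i^*)_{i=1}^n$, and let $\hat f^*$ be its mean.
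> 2. Repeat $\mathcal B\ge2$ times, recording $\hat R^*=\hat f^*-\hat f$.
> 3. Let $\hat z_u(x)$ and $\hat z_u^\infty$ be the empirical $u$-quantiles of $\hat R^*(x)$ and $\|\hat R^*\|_\infty$. Return the interval $\mathrm{CI}(x)=[\hat f(x)-\hat z_{1-\alpha/2}(x),\ \hat f(x)-\hat z_{\alpha/2}(x)]$ and the band $\hat f\pm\hat z^\infty_{1-\alpha}$.

## 3 Theory

### 3.1 Convergence of Conditional Diffusion Model

The first two assumptions define the class $\mathcal P_\beta(C_l,C_u,R)$ of Chang et al. They are in force throughout.

**Assumption 3.1 (Bounded Conditional Density).** We have $X\in\mathcal X$ and $Y\in\mathcal Y$, and $0<C_l\le p_0\le C_u$ on $\mathcal Y\times\mathcal X$.

**Assumption 3.2 (Hölder Continuity).** The $\beta$-Hölder norm of $p_0$ on $\mathcal Y\times\mathcal X$ is at most $R$.

Statements at every $x$ require observations near every $x$. For those statements we add a condition on the design.

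**Assumption 3.3 (Regular Design).** The covariate has a density with $0<c_X\le p_X\le C_X$ on $\mathcal X$.

Since $\kappa d_X<1$ and $b\le h^{1+c}$, there is a constant $c_1\in(0,\gamma/2]$ such that
$$
b_k^\beta\le h^\beta(h/\ell_k)^{c_1},\qquad b_k^{d_X}\ell_k^{d_Y}\ge h^d(\ell_k/h)^{2c_1}. \tag{3.1}
$$
Define
$$
\vartheta_k=\min(1,\sqrt{t_k}/h)^\gamma,\qquad e_k=\min(\sqrt{t_k}/h,\ h/\ell_k)^{c_1}+\log^{-2}n.
$$
For a nonnegative sequence $(z_k)$, let
$$
\mathfrak S(z_k)=\sum_{m\in\mathbb Z}\max\{z_k:2^m\le t_k<2^{m+1}\},
$$
where empty blocks contribute zero. There are $O(\log n)$ nonempty blocks, of which $O(\log\log n)$ have $t_k\ge1$. Geometric summation and (3.1) give
$$
\mathfrak S(1)\lesssim\log n,\qquad \mathfrak S(e_k)\lesssim1,\qquad
\frac{\sqrt{\vartheta_k}+\log^{-2}n}{(nb_k^{d_X}\ell_k^{d_Y})^{1/2}}\le\frac{e_k}{(nh^d)^{1/2}}\le h^\beta e_k. \tag{3.2}
$$

**Lemma 3.1 (Approximation Error).** We have $\sqrt t\|s_t\|_\infty\lesssim\min(t^{\gamma/2},t^{-1})$. On every window $Q=A\times B$ of step $k$,
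$$
\sqrt{t_k}\,|s_{t_k}-\Pi_A\Pi_Bs_{t_k}|\lesssim h^\beta e_k.
$$
If $t_k\ge h^2$, then also $\sqrt{t_k}\,|s_{t_k}-\Pi_Bs_{t_k}|\lesssim h^{\beta+1}/\ell_k$.

To treat the original and bootstrap fits together, we use the following setting. It requires no smoothness of the response densities.

**Setting M($\varepsilon$).** The $X_i$ are fixed. The $Y_i$ are independent, with densities on $\mathcal Y$ that are uniformly within $\varepsilon$ of $p_0(\cdot|X_i)$, where $0\le\varepsilon\le h^\beta\log n$.

Put $\Lambda_k(x)=\max_{A\ni x}\lambda_{I_A}(x)$ and $\Gamma_k(x)=1+\max_{A\ni x}|I_A|\lambda_{I_A}(x)$.

**Lemma 3.2 (Statistical Error).** In Setting M($\varepsilon$), there are random variables $W_{k,Q}\ge0$ satisfying
$$
\mathbb P\big(W_{k,Q}>\sqrt{\vartheta_ku}+u\log^{-3}n\big)\le Ce^{-u}\qquad(u\ge1)
$$
such that, w.o.p., for all $k$, $Q$ and $(x,y)\in Q$,
$$
\sqrt{t_k}\,|\hat s_{k,Q}-s_{t_k}|(x,y)\lesssim\sqrt{\Gamma_k(x)}\,(h^\beta e_k+\varepsilon)+\sqrt{\Lambda_k(x)\ell_k^{-d_Y}}\;W_{k,Q}.
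$$
The same bound holds for $\hat s_k$, with the maximum of $W_{k,Q}$ over the at most $2^d$ windows containing $(x,y)$.

The next lemma transfers score errors to the generated density. Fix $x$, and let $\pi_k$ be the density of $\tilde y_k$ in one run of the chain.

**Lemma 3.3 (Sampling Error).** Suppose that, for a constant $C_0$ and all $k$,
$$
\sqrt{t_k}\|\hat s_k(x,\cdot)\|_\infty\le\alpha_k:=C_0\min(t_k^{\gamma/2},t_k^{-1})+\log^{-2}n. \tag{3.3}
$$
Fix $j_0$. Let $(\rho_t)_{t\ge t_{j_0}/2}$ satisfy $\rho_{t+v}=H_v\rho_t$ and $\|\rho_t\|_\infty\le C_0$. Put
$$
M=\int\rho_t,\qquad u_k=M\pi_k-\rho_{t_k},\qquad F_k=\hat s_k\rho_{t_k}-\nabla\rho_{t_k}.
$$
Then, uniformly on $\mathbb T$ and for $j_0\le j<m\le K$,
$$
u_j=H_{t_m-t_j}u_m-\sum_{j<k\le m}\Delta_k\operatorname{div}H_{t_k-t_j}(\hat s_ku_k+F_k)+O(\eta\log n). \tag{3.4}
$$
Moreover,
$$
\max_{j\ge j_0}\|u_j\|\lesssim\mathfrak S\big(\sqrt{t_k}\|F_k\|\mathbf 1_{k>j_0}\big)+\eta\log n. \tag{3.5}
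$$
Here the norm is either $\|\cdot\|_\infty$, or $\|u\|=\sup_y(\mathbb E|u(y)|^r\mathbf 1_{\mathcal E})^{1/r}$ with $r\ge1$ and $\mathcal E$ an event on which the hypotheses hold.

**Theorem 3.4 (Convergence Rate of Conditional Diffusion Model).** Let $r\ge1$. The following bounds hold uniformly over $p_0\in\mathcal P_\beta(C_l,C_u,R)$.

(a) For every covariate law on $\mathcal X$,
$$
\mathbb E\,\mathbb E_x\,\mathrm{TV}\big(\hat p(\cdot|x),p_0(\cdot|x)\big)\lesssim h^\beta.
$$

(b) Under Assumption 3.3,
$$
\sup_{x\in\mathcal X,\,y\in\mathcal Y}\Big(\mathbb E\Big|\frac{\hat p(y|x)}{p_0(y|x)}-1\Big|^r\Big)^{1/r}\lesssim h^\beta.
$$

(c) Under Assumption 3.3, both w.o.p. and in $L^r(\mathbb P)$,
$$
\sup_{x\in\mathcal X,\,y\in\mathcal Y}\Big|\frac{\hat p(y|x)}{p_0(y|x)}-1\Big|\lesssim h^\beta+\sqrt{\frac{\log n}{nh^d}}.
$$

In particular, $h=h_0$ gives the rate $n^{-\beta/(2\beta+d)}$ in (a) and (b). The choice $h=(\log n/n)^{1/(2\beta+d)}$ gives $(\log n/n)^{\beta/(2\beta+d)}$ in (c).

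*Remark 3.1.* If $C_l<2^{-d_Y}<\min(C_u,R)$ and the design is regular, all three rates are minimax optimal up to constants (Appendix D). Taking $\eta=h^\beta/\log n$ gives the step count of Section 1.1.

### 3.2 Convergence of Bootstrap

In this section $d_Y=1$, $\eta=n^{-1/2}$, and Assumption 3.3 holds. Put
$$
a_n=(nb^{d_X})^{-1/2},\qquad \varsigma_n=b^\beta/a_n=(b/b_0)^{\beta+d_X/2}.
$$
Using the windows of step $K$, for which $b_K=b$, define the local polynomial weights
$$
w_{i,A}(x)=\mathbf 1_{X_i\in A}\,\psi_A(x)^\top\Big(\sum_{X_j\in A}\psi_A(X_j)\psi_A(X_j)^\top\Big)^{-1}\psi_A(X_i),\qquad w_i=\sum_A\chi_Aw_{i,A}.
$$
The inverses exist w.o.p.

**Theorem 3.5 (Linear Representation).** Let $g:[-1,1]\to[-1,1]$ have variation at most $2$. There is $c>0$ such that, w.o.p.,
$$
\sup_{x\in\mathcal X}\Big|\int g(y)\,\hat p(y|x)\,dy-\sum_{i=1}^nw_i(x)g(Y_i)\Big|\le a_nn^{-c}.
$$
The same holds for the refitted model, with $Y_i^*$ in place of $Y_i$.

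The choices $g(y)=y$ and $g(y)=\mathbf 1_{y\le y_0}$ give the conditional mean and distribution function. With $b=b_0$, the theorem and (E.1) give $\sup_x\mathbb E|\hat f(x)-f_0(x)|\lesssim n^{-\beta/(2\beta+d_X)}$.

**Theorem 3.6 (Bootstrap Consistency and Coverage).** Let $\hat R=\hat f-f_0$ and fix $\alpha\in(0,1)$. The following hold uniformly over $p_0\in\mathcal P_\beta(C_l,C_u,R)$ and $x\in\mathcal X$.

(a) With probability at least $1-C/n$,
$$
\sup_z\big|\mathbb P^*(\hat R^*(x)\le z)-\mathbb P(\hat R(x)\le z\mid X_1,\dots,X_n)\big|\lesssim\varsigma_n+n^{-c}.
$$

(b) $\displaystyle\big|\mathbb P(f_0(x)\in\mathrm{CI}(x))-(1-\alpha)\big|\lesssim\varsigma_n+n^{-c}+\sqrt{\log\mathcal B/\mathcal B}$.

(c) $\displaystyle\big|\mathbb P(\|\hat f-f_0\|_\infty\le\hat z_{1-\alpha}^\infty)-(1-\alpha)\big|\lesssim\varsigma_n\sqrt{\log n}+n^{-c}+\sqrt{\log\mathcal B/\mathcal B}$.

As $n,\mathcal B\to\infty$, the interval has length $O_{\mathbb P}(a_n)$ and the band has width $O_{\mathbb P}(a_n\sqrt{\log n})$.

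*Remark 3.2.* The interval is asymptotically exact whenever $b/b_0\to0$. Its length can therefore exceed $n^{-\beta/(2\beta+d_X)}$ by an arbitrarily slowly growing factor. The band is asymptotically exact for $b=b_0/\log n$. Neither choice changes the rates in Theorem 3.4. Parts (a) and (b) also hold if each mean is replaced by an average of $n$ generated responses, as in Chang et al.

## 4 Conclusion

A conditional diffusion model trained by denoising score matching can be minimax optimal pointwise and uniformly. Its mean can also be regular enough that retraining on its own output reproduces the sampling distribution. Our construction uses the known smoothness and class constants, and it trains only the output layer. Adaptation, trained hidden layers, vector responses in Section 3.2, and numerical performance are not addressed here.

# Appendix

## A Approximation Error

**Lemma A.1.** If $c_0$ is small enough, then $c\le q_0\le C$, the $\beta$-Hölder norm of $q_0$ on $\mathbb T\times\mathcal X$ is at most $C$, and $q_0=p_0$ on $\mathcal Y\times\mathcal X$. In Setting M($\varepsilon$), the density of $\mathbb E\nu_{Y_i}$ is uniformly within $C\varepsilon$ of $q_0(\cdot|X_i)$. For bounded $\varphi$,
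$$
|\nu_{Y_i}(\varphi)|\lesssim\|\varphi\|_\infty,\qquad \mathbb E\,\nu_{Y_i}(\varphi)^2\lesssim\|\varphi\|_\infty\|\varphi\|_1. \tag{A.1}
$$

*Proof.* Extend a function $f$ on $[-1,1]$ by
$$
Ef(\pm(1+u))=\sum_j\iota_jf(\pm(1-ju)),\qquad 0<u\le1/(2L),
$$
and apply this extension in each response coordinate. The equations for $\iota_j$ match all derivatives of order less than $L$ across each face. Hence $E$ is bounded for the joint $\beta$-Hölder norm, as well as for the supremum norm.

If $Y$ has density $f$, a change of variables shows that $\mathbb E\nu_Y$ has density $\zeta Ef+1-\zeta$. By Hölder continuity, $Ep_0\ge C_l/2$ on the support of $\zeta$ when $c_0$ is small. This proves the claims about densities.

The total mass of $|\nu_y|$ is bounded. The same change of variables, with $|\iota_j|$ in place of $\iota_j$, gives $\mathbb E|\nu_{Y_i}(\varphi)|\lesssim\|\varphi\|_1$. These two facts prove (A.1). ∎

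*Proof of Lemma 3.1.* Convolution preserves the upper, lower and Hölder bounds on $q_0$. For $t\le1$,
$$
\|\nabla^jq_t\|_\infty\lesssim t^{-(j-\beta)_+/2}.
$$
For $j<L$ this is immediate. For $j\ge L$, put $L-1$ derivatives on $q_0$ and use that the differentiated kernel has integral zero. Since $\sum_i(j_i-\beta)_+\le(\sum_ij_i-\beta)_+$, the chain rule gives the same bound for $\nabla^j\log q_t$. For $t\ge1$ and $j\ge1$, (1.2) gives $\|\nabla^j\log q_t\|_\infty\lesssim e^{-t}$. The case $j=1$ proves the first claim.

By affine rescaling, $\Pi_A$ and $\Pi_B$ are bounded in supremum norm. Their errors are therefore within a constant factor of the best polynomial errors. Write $t=t_k$.

Suppose $t\le h^2$. If $\beta\le1$, the zero polynomial has error $O(t^{(\beta-1)/2})$. If $\beta>1$, then $s_t$ has bounded $(\beta-1)$-Hölder norm, so a Taylor polynomial has error $O(h^{\beta-1})$. After multiplication by $\sqrt t$, either error is $O(h^\beta(\sqrt t/h)^\gamma)$.

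Suppose $t\ge h^2$. Taylor's formula in $y$, with the derivative bound for $j=L+2$, gives
$$
\sqrt t\,|s_t-\Pi_Bs_t|\lesssim h^\beta(h/\ell_k)^{L+1-\beta}\le h^{\beta+1}/\ell_k.
$$
Since $\sqrt t\|\nabla\phi_t\|_1\lesssim1$ and $q_t\ge c$,
$$
x\mapsto\sqrt t\,s_t(x,y)\ \text{ has }\beta\text{-Hölder norm at most }C,\text{ uniformly in }t,y. \tag{A.2}
$$
Thus $\sqrt t|s_t-\Pi_As_t|\lesssim b_k^\beta$. Now use $1-\Pi_A\Pi_B=(1-\Pi_A)+\Pi_A(1-\Pi_B)$ and (3.1). ∎

## B Statistical Error

*Proof of Lemma 3.2.* Fix $k$ and $Q$, and drop the index $k$. Sums run over $I_A$. Put
$$
\mu_i=H_t\nu_{Y_i},\qquad \Sigma=\Sigma_{I_A},\qquad \mathbf v_i=\Sigma^{-1/2}\psi_A(X_i).
$$
Then $|\mathbf v_i|^2\le\tau$ and $\sum_i\mathbf v_i\mathbf v_i^\top+n^{-2}\Sigma^{-1}=\mathrm{Id}$. In particular, $\sum_i|\mathbf v_i|^2\le C$.

Up to a constant, (2.1) equals
$$
\sum_i\big\langle|s_\theta(X_i,\cdot)|^2\mu_i-2s_\theta(X_i,\cdot)\cdot\nabla\mu_i\big\rangle_B+n^{-2}|\theta|^2. \tag{B.1}
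$$
Let $P=\Pi_A\Pi_Bs_t$, with coefficients $\theta_P$. Define
$$
G=\sum_i\mathbf v_i\mathbf v_i^\top\otimes\langle\psi_B\psi_B^\top\mu_i\rangle_B+n^{-2}\Sigma^{-1}\otimes\mathrm{Id},
$$
$$
\xi_i=\sqrt t\,\big\langle\psi_B(\nabla\mu_i-P(X_i,\cdot)\mu_i)^\top\big\rangle_B,\qquad
V=\sum_i\mathbf v_i\otimes\xi_i-n^{-2}\sqrt t\,(\Sigma^{-1/2}\otimes\mathrm{Id})\theta_P.
$$
When $G$ is positive definite, the normal equations give
$$
\sqrt t\,(\hat\theta_Q-\theta_P)=(\Sigma^{-1/2}\otimes\mathrm{Id})G^{-1}V. \tag{B.2}
$$

*The matrix $G$.* Lemma A.1 gives $\mathbb E\mu_i\ge c$, and hence $\mathbb EG\succeq c\,\mathrm{Id}$. An entry of $\langle\psi_B\psi_B^\top\mu_i\rangle_B$ has the form $\nu_{Y_i}(\varphi)$, where $\varphi=H_t(f\mathbf 1_B/|B|)$ and $f$ is bounded. By (1.2), $\|\varphi\|_\infty\lesssim\ell^{-d_Y}$ and $\|\varphi\|_1\lesssim1$.

By (A.1), the summands of an entry of $G$ and the sum of their variances are both $O(\tau\ell^{-d_Y})=O(\log^{-6}n)$. There are polynomially many pairs $(k,Q)$. Bernstein's inequality therefore gives $G\succeq(c/2)\mathrm{Id}$ for all of them, w.o.p. On this event,
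$$
\sqrt t\,|\hat s_Q-P|(x,y)\lesssim\sqrt{\lambda_{I_A}(x)}\,|V|. \tag{B.3}
$$

*The mean of $V$.* Lemma 3.1 gives $\sqrt t\|P\|_\infty\lesssim\vartheta$, so the ridge term in $V$ is $O(1/n)$. Since $\nabla q_t=s_tq_t$, Lemmas 3.1 and A.1 give $|\mathbb E\xi_i|\lesssim h^\beta e+\varepsilon$. By Cauchy–Schwarz,
$$
|\mathbb EV|\lesssim\sqrt{|I_A|}\,(h^\beta e+\varepsilon)+1/n.
$$

*The fluctuation of $V$.* An entry of $\xi_i$ equals $\nu_{Y_i}(\varphi)$, where
$$
\varphi=-\sqrt t\,\partial_lH_t(f\mathbf 1_B/|B|)-\sqrt t\,H_t\big(fP_l(X_i,\cdot)\mathbf 1_B/|B|\big)
$$
and $f$ is an entry of $\psi_B$. Again $\|\varphi\|_\infty\lesssim\ell^{-d_Y}$.

The distributional gradient of $f\mathbf 1_B/|B|$ has total mass $O(1/h)$. The first term of $\varphi$ therefore has $L^1$ norm $O(\min(1,\sqrt t/h))$, and so $\|\varphi\|_1\lesssim\vartheta$. This gain makes the errors at small noise levels summable.

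Each entry of $V-\mathbb EV$ thus has variance $O(\vartheta\ell^{-d_Y})$, and its summands are $O(\sqrt\tau\,\ell^{-d_Y})=O(\ell^{-d_Y/2}\log^{-3}n)$. By Bernstein's inequality,
$$
W=c\,\ell^{d_Y/2}\big(|V-\mathbb EV|+1/n\big)
$$
has the stated tail for small $c$. Combining (B.3) with Lemma 3.1 proves the bound for $\hat s_Q$.

Finally, (B.2) gives $|\hat\theta_Q|\le n^C$ on the same event. Hence
$$
\Big\|\hat s_k-\sum_Q\chi_A\chi_B\hat s_{k,Q}\Big\|_\infty\le n^Ce^{-\log^2n}, \tag{B.4}
$$
which proves the bound for $\hat s_k$. ∎

**Lemma B.1 (Design).**

(i) Under Assumption 3.3, the following event $\mathcal R$ holds w.o.p.: for every $k$ and $A$, all eigenvalues of $\sum_{X_i\in A}\psi_A(X_i)\psi_A(X_i)^\top$ are of order $nb_k^{d_X}$. On $\mathcal R$, no index is deleted, $\Lambda_k\lesssim(nb_k^{d_X})^{-1}$, and $\Gamma_k\lesssim1$.

(ii) For any covariate law, let $x$ be an independent covariate. There are events $\mathcal G_k$, determined by $(X_1,\dots,X_n,x)$ and depending on $k$ only through $\ell_k$, such that
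$$
\mathbb P(\mathcal G_k^c)\lesssim h^{2\beta}\log^7n,\qquad
\mathbb E\,\Lambda_k(x)\mathbf 1_{\mathcal G_k}\lesssim(nb_k^{d_X})^{-1},\qquad
\mathbb E\,\Gamma_k(x)\mathbf 1_{\mathcal G_k}\lesssim1.
$$

*Proof.* (i) The expected matrix has eigenvalues of order $nb_k^{d_X}\ge n^c$. Apply Bernstein's inequality entrywise. On $\mathcal R$, each window contains $O(nb_k^{d_X})$ points, because the constant function lies in the span of $\psi_A$. All leverages are $O((nb_k^{d_X})^{-1})$, which is $o(\tau_k)$ by (3.1).

(ii) We use a leave-one-out argument in the spirit of Forster and Warmuth (2002). Call $I$ *admissible* at a threshold if no $\lambda_I(X_i)$ with $i\in I$ exceeds it. Leverages decrease as $I$ grows, so screening never deletes a member of an admissible set. It therefore returns the largest admissible set, whatever the order of deletion.

Put $X_{n+1}=x$. Screen all $n+1$ points at threshold $\tau_k/2$, and call the resulting sets $J_A$. Let $\mathcal G_k$ be the event that $n+1$ is deleted in no window.

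Each deletion multiplies $\det\Sigma_I$ by at most $1-\tau_k/2$, and this determinant stays in $[n^{-C},n^C]$. Each window thus has $O(\log n/\tau_k)$ deletions. Exchangeability and (3.1) give
$$
\mathbb P(\mathcal G_k^c)\lesssim\frac{\log n}{nb_k^{d_X}\tau_k}\le h^{2\beta}\log^7n.
$$

On $\mathcal G_k$, take $A\ni x$ and put $J'=J_A\setminus\{n+1\}$. Then $\Sigma_{J'}\succeq\frac12\Sigma_{J_A}$, so $J'$ is admissible at threshold $\tau_k$. Hence $J'\subset I_A$ and $\lambda_{I_A}(x)\le2\lambda_{J_A}(x)$.

Moreover, $\sum_{i\in J_A}\lambda_{J_A}(X_i)\le C$. Let $n_A$ count the points among all $n+1$ that lie in $A$. By exchangeability, the two expectations are at most $Cn^{-1}\sum_A1$ and $1+Cn^{-1}\mathbb E\sum_An_A$. These have the required orders. ∎

## C Bounds for the Generated Density

*Proof of Lemma 3.3.* Put $\omega_{jk}=\Delta_k/\sqrt{t_k(t_k-t_j)}\le1$ for $k>j$. Comparison with integrals gives
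$$
\sum_{t_j<t_k\le t}\frac{\Delta_k}{\sqrt{t_k-t_j}}\le2\sqrt{t-t_j},\qquad
\sum_{k>j}\omega_{jk}z_k\le3\mathfrak S(z_k),\qquad
\sum_{k>j}\omega_{jk}^2\le\eta\sum_{k>j}\frac{\Delta_k}{t_k-t_j}\lesssim\eta\log n. \tag{C.1}
$$

*A Gronwall inequality.* For a fixed $C_1$ and finite nonnegative $z_j$, we claim that
$$
z_j\le a+C_1\sum_{k>j}\omega_{jk}\alpha_kz_k\ \text{ for all }j\ge j_0\quad\Longrightarrow\quad\max_{j\ge j_0}z_j\lesssim a. \tag{C.2}
$$
We have $\mathfrak S(\alpha_k)\lesssim1$, and the term $\log^{-2}n$ contributes $o(1)$ to this sum. Choose constants $t_-<t_+$ so that times outside $[t_-,t_+]$ contribute at most $1/(6C_1)$. Split $[t_-,t_+]$ into intervals of sufficiently small fixed length.

By (C.1), this partitions $(0,\infty)$ into a bounded number of intervals $J$ such that
$$
C_1\sum_{k>j,\,t_k\in J}\omega_{jk}\alpha_k\le\tfrac12\qquad\text{whenever }t_j\in J.
$$
The maximum of $z$ on $J$ is then at most $2a$ plus a constant times its maximum at later times. Induction over the intervals proves (C.2).

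*Expansion of the chain.* With $v=t_k-t_j$,
$$
H_{t_{k-1}-t_j}\pi_{k-1}(y)=\int\pi_k(z)\,\phi_v\big(y-z-\Delta_k\hat s_k(x,z)\big)\,dz.
$$
By (3.3), the shift is at most $C\sqrt{\eta\Delta_k}\le\sqrt v$. For $|o|\le\sqrt v$, Taylor's formula for the Gaussian density, followed by wrapping, gives
$$
|\phi_v(z-o)-\phi_v(z)+o\cdot\nabla\phi_v(z)|\lesssim|o|^2v^{-1}\phi_{4v}(z).
$$
Telescoping in $k$ yields
$$
\pi_j=H_{t_m-t_j}\pi_m-\sum_{j<k\le m}\Delta_k\operatorname{div}H_{t_k-t_j}(\hat s_k\pi_k)+O\Big(\sum_{k>j}\omega_{jk}^2\alpha_k^2\|\pi_k\|_\infty\Big). \tag{C.3}
$$
For $m=K$, (1.2) gives $\|\pi_j\|_\infty\le1+C\sum_{k>j}\omega_{jk}\alpha_k\|\pi_k\|_\infty$. By (C.2), the $\pi_j$ are uniformly bounded. The remainder in (C.3) is therefore $O(\eta\log n)$.

*Expansion of the reference.* The heat equation gives
$$
\rho_{t_j}=H_{t_m-t_j}\rho_{t_m}-\int_{t_j}^{t_m}\operatorname{div}\nabla\rho_{2v-t_j}\,dv.
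$$
At $v=t_k$, the integrand is $\operatorname{div}H_{t_k-t_j}\nabla\rho_{t_k}$. Its derivative on $[t_{k-1},t_k]$ is $O(t_{k-1}^{-2})$, because $\|\nabla^4\rho_t\|_\infty\lesssim t^{-2}$ for $t\ge t_{j_0}$. The right-endpoint Riemann sum thus has error $O(K\eta^2)=O(\eta\log n)$. Subtracting this expansion from $M$ times (C.3) proves (3.4).

Finally, $\|u_K\|_\infty\lesssim e^{-t_K/2}\le\eta$. For either norm, Minkowski's inequality gives $\|\operatorname{div}H_vF\|\lesssim v^{-1/2}\|F\|$. Take $m=K$ in (3.4) and apply (C.1) and (C.2) to obtain (3.5). ∎

*Proof of Theorem 3.4.* Condition on the design, so that Setting M(0) holds. We apply Lemma 3.3 with $j_0=0$ and $\rho_t=q_t(\cdot|x)$. Then $M\asymp1$ and $F_k=(\hat s_k-s_{t_k})q_{t_k}$.

With $z=\int_{\mathcal Y}\pi_0$, the output density on $\mathcal Y$ is
$$
\hat p=\pi_0\,\frac{1-(1-z)^n}{z}+2^{-d_Y}(1-z)^n. \tag{C.4}
$$
It is always at most $1+n\|\phi_{\Delta_1}\|_\infty\le n^C$. The complement of an event of overwhelming probability is therefore negligible in any fixed moment.

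Also, $\|q_{t_0}-q_0\|_\infty\lesssim t_0^{\gamma/2}=n^{-1/2}$. If $\|u_0\|_\infty=o(1)$, then $Mz=1+o(1)$, and (C.4) gives
$$
|\hat p(y|x)-p_0(y|x)|\lesssim|u_0(y)|+\|u_0\|_1+n^{-1/2}. \tag{C.5}
$$

Call $x$ *good* if $\Gamma_k(x)h^{2\beta}+\Lambda_k(x)\ell_k^{-d_Y}\le\log^{-8}n$ for every $k$. Let $\mathcal E$ be the event that the bounds of Lemma 3.2 hold and all $W_{k,Q}\le2\log n$. Taking $u=\log^2n$ shows that $\mathcal E$ holds w.o.p.

On $\mathcal E$, a good $x$ satisfies $\sqrt{t_k}\|\hat s_k-s_{t_k}\|_\infty\lesssim\log^{-3}n$. Thus (3.3) holds, and (3.5) gives $\|u_0\|_\infty=o(1)$. The moment version of (3.5), together with (C.5), now yields
$$
\sup_y\big(\mathbb E|\hat p-p_0|^r(y|x)\mathbf 1_{\mathcal E}\big)^{1/r}\lesssim
\mathfrak S\Big(\sqrt{\Gamma_k(x)}\,h^\beta e_k+\sqrt{\Lambda_k(x)\ell_k^{-d_Y}}\,(\sqrt{\vartheta_k}+\log^{-3}n)\Big)+h^\beta. \tag{C.6}
$$

(a) There are $O(\log n)$ distinct values of $\ell_k$. By Lemma B.1(ii) and Markov's inequality, $x$ is good and all $\mathcal G_k$ hold, except with probability $O(h^{2\beta}\log^9n)=O(h^\beta)$. On the exceptional event, bound total variation by one. Elsewhere, use (C.6) with $r=1$ and integrate over $y$, $x$ and the design. Each dyadic block contains at most two values of $\ell_k$. Jensen's inequality, Lemma B.1(ii) and (3.2) therefore give $O(h^\beta)$.

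(b) On $\mathcal R$, every $x$ is good. By Lemma B.1(i) and (3.2), the right side of (C.6) is $O(h^\beta)$.

(c) Take $u=C\log n$ in Lemma 3.2. Then, w.o.p., $W_{k,Q}\lesssim\sqrt{\log n}\,(\sqrt{\vartheta_k}+\log^{-2}n)$ for all $k,Q$. On $\mathcal R$, it follows that
$$
\sqrt{t_k}\|\hat s_k-s_{t_k}\|_\infty\lesssim\Big(h^\beta+\sqrt{\log n/(nh^d)}\Big)e_k,
$$
uniformly in $x$. Apply (3.5) in supremum norm, followed by (C.5). In (b) and (c), division by $p_0\ge C_l$ completes the proof. ∎

## D Minimax Lower Bound

Suppose $C_l<2^{-d_Y}<\min(C_u,R)$ and Assumption 3.3 holds. Theorem D.1 of Chang et al. shows that every estimator has worst-case average total variation risk $\gtrsim n^{-\beta/(2\beta+d)}$. This proves optimality in Theorem 3.4(a). It also proves optimality in (b), whose risk dominates that of (a) up to a constant.

For (c), take $h=(\log n/n)^{1/(2\beta+d)}$. Choose a nonzero smooth function $\Psi(y,x)$, supported in the unit cube, with $\int\Psi\,dy=0$. Place $N\asymp h^{-d}$ disjoint copies inside $\mathcal Y\times\mathcal X$ and put
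$$
p_j=2^{-d_Y}+c_2h^\beta\Psi\big((\cdot-z_j)/h\big),\qquad1\le j\le N.
$$
For small $c_2$, these densities and the uniform density belong to the class. They are pairwise separated by a constant times $c_2h^\beta$ in supremum norm.

The $n$-sample Kullback–Leibler divergence from $p_j$ to the uniform density is $O(c_2^2nh^{2\beta+d})=O(c_2^2\log n)$. This is at most $\frac1{16}\log N$ for small $c_2$. Fano's inequality then shows that any estimator errs by half the separation with probability bounded away from zero (Tsybakov, 2009, Theorem 2.5). ∎

## E Proofs of Bootstrap Convergence

*Proof of Theorem 3.5.* We prove the claim in Setting M($h^\beta\log n$) for a design in $\mathcal R$. This covers the original fit. By Theorem 3.4(c), it also covers the bootstrap fit, conditionally on data in an event of overwhelming probability. All bounds below hold w.o.p., uniformly in $x$.

On $\mathcal R$, for $x\in A$, the weights $w_{i,A}(x)$ reproduce polynomials and are $O(a_n^2)$. Only $O(a_n^{-2})$ of them are nonzero. Hence both $w_{i,A}(x)$ and $w_i(x)$ satisfy
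$$
\sum_iw_i=1,\qquad\sum_i|w_i|\lesssim1,\qquad\sum_iw_i^2\asymp a_n^2,\qquad\sum_iw_if(X_i)=f(x)+O(b^\beta), \tag{E.1}
$$
where $f$ has bounded $\beta$-Hölder norm.

**Step 1: an intermediate noise level.** Put $\varrho=\beta/(2\beta+d_X)$. Up to powers of $\log n$, we have $b=h^{1+1/(2\beta+d_X)}$ and $a_n=h^{\beta+\varrho}$. Since $\varrho<\gamma$ and $\kappa(\beta+d_X)>1$, we can choose $\varrho'\in(\varrho,\gamma)$ with
$$
\kappa(1-\varrho')>1/(2\beta+d_X).
$$
Let $\sigma=h^{\varrho'}$, and let $t_*=t_{k_*}$ be the first grid time that is at least $\sigma^2$. The displayed inequality gives $b_k=b$ for all $k\ge k_*$. Using (3.1) at $k_*$ for the second inequality, we have
$$
h^\beta+h^\gamma+h/\sigma\lesssim\sigma,\qquad a_n^2\lesssim h^{2\beta}\sigma,\qquad n^{-1/2}\le h^\beta\sigma. \tag{E.2}
$$
Since $\varrho'>\varrho$, it suffices to prove that the remainder is $\tilde O(h^\beta\sigma)$.

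Let $M=\int q_0(\cdot|x)$ and $u_k=M\pi_k-q_{t_k}(\cdot|x)$. Lemmas 3.2 and B.1 imply (3.3). Together with Lemma 3.3, they give, for all $k$,
$$
\sqrt{t_k}\|\hat s_{k,Q}-s_{t_k}\|_{L^\infty(Q)}+\sqrt{t_k}\|\hat s_k-s_{t_k}\|_\infty+\|u_k\|_\infty=\tilde O(h^\beta). \tag{E.3}
$$

Let $t$ be $t_*/2$ or a grid time that is at least $t_*$. Write $\mu_i=H_t\nu_{Y_i}$ and $D_i=\mu_i-q_t(\cdot|X_i)$. For $x\in A$, every polynomial $f$ on $A$, and $j\le2$,
$$
\Big\|\sum_iw_{i,A}(x)f(X_i)\,\partial_y^jD_i\Big\|_\infty=\tilde O(h^\beta t^{-j/2})\,\|f\|_{L^\infty(A)}. \tag{E.4}
$$
To see this, multiply the sum by $t^{j/2}/\|f\|_{L^\infty(A)}$. Its mean is then $O(h^\beta\log n)$ by Lemma A.1. Its variance and its summands are $O(a_n^2/\sigma)=O(h^{2\beta})$, by (A.1), (1.2) and (E.2). Apply Bernstein's inequality on a polynomially fine grid in $y$, and extend to all $y$ by (1.2). The sum is bilinear in $\psi_A(x)$ and $f$, which range over spaces of bounded dimension. The bound is therefore uniform in both.

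Define the heat flows
$$
\rho_t^A=\sum_iw_{i,A}(x)H_t\nu_{Y_i},\qquad \rho_t=\sum_A\chi_A(x)\rho_t^A,\qquad \hat M=\int\rho_t.
$$
By (E.1) and (E.4), for $t\ge t_*/2$,
$$
\|\rho_t^A-q_t(\cdot|x)\|_\infty+|\hat M-M|=\tilde O(h^\beta). \tag{E.5}
$$

**Step 2: above $t_*$, the sampler follows $\rho$.** Fix $t=t_k\ge t_*$ and $Q=A\times B$ with $x\in A$. Abbreviate $\hat s=\hat s_{k,Q}$ and $w_i=w_{i,A}(x)$. On $B$, write
$$
\sqrt t\,\big(\hat s(x,\cdot)\rho_t^A-\partial_y\rho_t^A\big)=S_1+S_2,
$$
where
$$
S_1=\sqrt t\sum_iw_i\big(\hat s(X_i,\cdot)\mu_i-\partial_y\mu_i\big),\qquad
S_2=\sqrt t\sum_iw_i\big(\hat s(x,\cdot)-\hat s(X_i,\cdot)\big)\mu_i.
$$

The weights are values of a polynomial at the $X_i$, and $\sqrt t|\hat\theta_Q|\lesssim1$. The normal equations of (B.1) therefore give $\|\Pi_BS_1\|_\infty\lesssim n^{-2}$. Also,
$$
S_1=\sqrt t\sum_iw_i\Big\{(\hat s-s_t)(X_i,\cdot)\,q_t(\cdot|X_i)+\hat s(X_i,\cdot)D_i-\partial_yD_i\Big\}.
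$$
Three replacements turn this expression into a polynomial in $y$:

- Freeze $q_t$ at the center of $B$. By (E.3), this costs $\tilde O(h^{\beta+\gamma})$.
- Replace $s_t$ by $\Pi_Bs_t$. By Lemma 3.1, this costs $O(h^{\beta+1}/\sigma)$.
- Freeze $D_i$ and $\partial_yD_i$ at the center of $B$. By (E.4) with $j=1,2$, this costs $\tilde O(h^{\beta+1}/\sigma)$.

Since $\Pi_B$ is a bounded projection, (E.2) gives $\|S_1\|_\infty=\tilde O(h^\beta\sigma)$.

For $S_2$, fix $y\in B$ and put $f=\sqrt t\,(\hat s(x,y)-\hat s(\cdot,y))$. This polynomial vanishes at $x$. It is $\tilde O(h^\gamma)$ on $A$, by (A.2) and (E.3). Polynomial reproduction gives
$$
S_2(y)=\sum_iw_if(X_i)D_i(y)+\sum_iw_if(X_i)f_2(X_i),\qquad f_2=q_t(y|\cdot)-q_t(y|x).
$$
The first sum is $\tilde O(h^{\beta+\gamma})$ by (E.4). At the same cost, we may replace $f$ in the second sum by $f_1=\sqrt t\,(s_t(x,y)-s_t(\cdot,y))$.

Both $f_1$ and $f_2$ vanish at $x$ and have bounded $\beta$-Hölder norms. Multiply their Taylor expansions at $x$ and discard the terms of total degree above $L$. This shows that, on $A$, the product $f_1f_2$ is within $O(b^{\beta+\gamma})$ of a polynomial that vanishes at $x$. Hence $\|S_2\|_\infty=\tilde O(h^\beta\sigma)$.

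We now sum over windows. The quantity $\hat s_k\rho_t-\partial_y\rho_t$ differs from $\sum_Q\chi_A\chi_B(\hat s_{k,Q}\rho_t^A-\partial_y\rho_t^A)$ by
$$
\sum_Q\chi_A\chi_B(\hat s_k-\hat s_{k,Q})\rho_t^A.
$$
By (B.4), we may subtract $q_t(\cdot|x)$ from $\rho_t^A$ in this sum at negligible cost. By (E.3) and (E.5), the sum is then $\tilde O(h^{2\beta}/\sqrt t)$. Thus
$$
\sqrt{t_k}\|\hat s_k\rho_{t_k}-\partial_y\rho_{t_k}\|_\infty=\tilde O(h^\beta\sigma)\qquad(k\ge k_*).
$$
Lemma 3.3, applied to $\rho$ with $j_0=k_*$, gives
$$
\|\hat M\pi_{k_*}-\rho_{t_*}\|_\infty=\tilde O(h^\beta\sigma). \tag{E.6}
$$

**Step 3: errors below $t_*$ barely move the functional.** From here on, $w_i=w_i(x)$. Put $m(x)=\int g\,p_0(\cdot|x)$ and $g_x=(g-m(x))\mathbf 1_{\mathcal Y}$, so that $\int g_xq_0(\cdot|x)=0$. Since $g_x$ has bounded variation on $\mathbb T$,
$$
\|\partial_yH_vg_x\|_1\lesssim1,\qquad\|H_vg_x-g_x\|_1\lesssim\sqrt v.
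$$
Integrate (3.4) against $g_x$, with reference $q$, $j=0$ and $m=k_*$. Using (E.3) and $\sum_{k\le k_*}\Delta_kt_k^{-1/2}\lesssim\sigma$, we obtain
$$
M\int g_x\pi_0=\int g_xu_{k_*}+\tilde O(h^\beta\sigma).
$$
By (E.6),
$$
u_{k_*}=\rho_{t_*}-q_{t_*}+(M/\hat M-1)\rho_{t_*}+\tilde O(h^\beta\sigma).
$$
By (E.5), $M/\hat M-1=\tilde O(h^\beta)$ and $\int g_x\rho_{t_*}=\tilde O(\sigma)$.

Put $\varphi=H_{t_*}g_x-g_x$. Since $\nu_{Y_i}(g_x)=g(Y_i)-m(x)$ almost surely, it follows that
$$
M\int g_x\pi_0=\sum_iw_ig(Y_i)-m(x)+\Big\{\sum_iw_i\nu_{Y_i}(\varphi)-\int\varphi\,q_0(\cdot|x)\Big\}+\tilde O(h^\beta\sigma).
$$

Here $\|\varphi\|_\infty\lesssim1$ and $\|\varphi\|_1\lesssim\sigma$. By Lemma A.1 and (E.1), the term in braces has mean $\tilde O(h^\beta\sigma)$, variance $O(a_n^2\sigma)$, and summands of size $O(a_n^2)$. Bernstein's inequality and (E.2) bound it by $\tilde O(h^\beta\sigma)$. The bound is uniform in $x$, because the centered sum is a bounded linear combination of a bounded number of fixed sums per window.

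Finally, (E.3) gives $M\int_{\mathcal Y}\pi_0=1+\tilde O(h^\beta)$ and $M\int g_x\pi_0=\tilde O(h^\beta)$. By (C.4),
$$
\int g\,\hat p(\cdot|x)-m(x)=M\int g_x\pi_0+\tilde O(h^{2\beta}).
$$
This proves the theorem. ∎

*Proof of Theorem 3.6.* The probability that some $X_i$ lies in two windows of step $K$ is $O(n\cdot n^{-4}/b)=O(n^{-2})$. Condition on a design in $\mathcal R$ with no such point. For $X_i\in A$, we then have $w_j(X_i)=w_{j,A}(X_i)$. Polynomial reproduction gives
$$
\sum_iw_i(x)w_j(X_i)=w_j(x).
$$
Theorem 3.5 with $g(y)=y$ now yields $\sum_iw_i(x)\hat f(X_i)=\hat f(x)+O(a_nn^{-c})$. Applying the theorem to the refitted model, we obtain
$$
\hat R^*(x)=\sum_iw_i(x)\big(Y_i^*-\hat f(X_i)\big)+O(a_nn^{-c}). \tag{E.7}
$$

*Coupling.* Generate $Y_i^*\sim\hat p(\cdot|X_i)$ and $Y_i'\sim p_0(\cdot|X_i)$ by applying their quantile functions to the same fresh uniform variable. Since $p_0\ge C_l$, Theorem 3.4(c) gives $|Y_i^*-Y_i'|=\tilde O(h^\beta)$ for all values of that variable. Define
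$$
U=\sum_iw_i\,(Y_i-f_0(X_i)),\qquad U'=\sum_iw_i\,(Y_i'-f_0(X_i)).
$$
Given the design, $U'$ has the law of $U$ and is independent of the original responses.

Given the data, the variables $Y_i^*-\hat f(X_i)-Y_i'+f_0(X_i)$ are independent, centered and $\tilde O(h^\beta)$. Apply Hoeffding's inequality to the polynomial coefficients in each window. Together with (E.1), (E.7) and Theorem 3.5, this gives
$$
\|\hat R-U\|_\infty\lesssim a_n(\varsigma_n+n^{-c}),\qquad\|\hat R^*-U'\|_\infty\lesssim a_nn^{-c}, \tag{E.8}
$$
except with total probability $O(n^{-2})$. By Markov's inequality, the conditional failure probabilities, given the design or given the data, are at most $1/n$ outside an event of probability $O(1/n)$. Averaging $n$ generated responses at a fixed $x$ adds an error $\tilde O(n^{-1/2})$, which is absorbed in (E.8).

*Gaussian approximation.* We have $\operatorname{Var}(Y|X)\ge2C_l/3$. By (E.1), $U(x)/a_n$ has conditional variance of order one and summands of size $O(a_n)$. The Berry–Esseen theorem places its distribution function within $O(a_n)$ of a normal distribution function $F$ with bounded density. By (E.8), the conditional distribution functions of $\hat R(x)/a_n$ and $\hat R^*(x)/a_n$ are within $C(\varsigma_n+n^{-c})$ and $Cn^{-c}$ of $F$, respectively. This proves (a).

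For the supremum, $U$ and $U'$ are $n^C$-Lipschitz. We may therefore restrict them to a grid of polynomial size, at a cost of $1/n$. Let $F$ now be the distribution function of the largest absolute coordinate of the Gaussian vector matching $U/a_n$ on this grid. By Lemma F.2 and (E.8), the conditional distribution functions of $\|\hat R\|_\infty/a_n$ and $\|\hat R^*\|_\infty/a_n$ are within $C(\varsigma_n\sqrt{\log n}+n^{-c})$ and $Cn^{-c}$ of $F$, respectively.

*Quantiles.* In both cases $F$ is continuous and depends on the data only through the design. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical bootstrap distribution function is within
$$
\epsilon=Cn^{-c}+\sqrt{\log\mathcal B/\mathcal B}
$$
of $F$, except with probability $O(n^{-1}+\mathcal B^{-2})$. Its $u$-quantile then lies between the quantiles of $F$ at levels $u-2\epsilon$ and $u+2\epsilon$. Evaluating the law of the original statistic at these quantiles proves (b) and (c). The same comparison gives the stated lengths, since the fixed quantiles of $F$ are $O(1)$ in the first case and $O(\sqrt{\log n})$ in the second. ∎

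## F Auxiliary Lemmas

**Lemma F.1** (Yarotsky, 2017, Proposition 3). For $0<\epsilon<1/2$, multiplication on $[-2,2]^2$ can be approximated uniformly within $\epsilon$ by a ReLU network with $O(\log(1/\epsilon))$ layers and weights.

Each entry of $\chi_A\chi_B\,\psi_A\otimes\psi_B$ is a bounded linear combination of products of a bounded number of trapezoids and clipped local coordinates. These factors take values in $[-1,1]$ and are computed exactly by ReLU networks of bounded size. Iterating Lemma F.1 gives the networks $\Phi_Q$.

**Lemma F.2** (a special case of Chernozhukov et al., 2017, Proposition 2.1 and Lemma A.1). Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^N$, where $N\ge3$. Suppose $|\xi_{ij}|\le a$ and $c\le\sum_i\mathbb E\xi_{ij}^2\le C$ for all $i,j$. Let $Z$ be centered Gaussian with the covariance of $\sum_i\xi_i$. Then, for all $z$ and all $\epsilon>0$,
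$$
\Big|\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|_\infty\le z\Big)-\mathbb P(\|Z\|_\infty\le z)\Big|\lesssim\big(a^2\log^7(nN)\big)^{1/6},
\qquad
\mathbb P(z<\|Z\|_\infty\le z+\epsilon)\lesssim\epsilon\sqrt{\log N}.
$$
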